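# The exact trade-off between arithmetic and risk for least squares with a preprocessed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times p$ design is known in advance. Each response vector must be regressed on it by a fixed sequence of $s$ additions, subtractions and multiplications by constants. Preprocessing the design is free. Let $(\log n)^9\le p\le n/(\log n)^9$ and $s=\rho\,np/\log(np)$, with $\rho>0$ fixed. We show that every full-rank design has an exactly unbiased estimator within this budget whose covariance is at most $(1+o(1))/(1-e^{-2\rho})$ times that of least squares. For Gaussian designs this factor is optimal with probability tending to one. For these designs we also determine all asymptotically attainable information matrices, and hence the optimal ridge risk. By contrast, a single sparse $n\times p$ matrix with $s$ nonzero entries retains a vanishing fraction of their information in some direction.

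## 1 Notation

The model is $Y=\mathbf X\beta^*+\epsilon$, where $\mathbf X$ is $n\times p$ of rank $p$, $\mathbb E\epsilon=0$ and $Var(\epsilon)=\sigma^2I$. A *Gaussian design* has iid $N(0,\Sigma)$ rows, for any $\Sigma\succ0$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, $N=np$ and $\ell=\log N$.

The starting point is an unsigned note on sparsified regression, cited here as [S]. It keeps each entry of $\mathbf X$ with probability $\theta$ and runs least squares on the result. Under both normalizations tried there, the error bound has a bias term that in general does not vanish with $n$. Behind that proposal lies a general question: how accurate can a cheap substitute for the design be?

We measure cost by arithmetic. A *linear circuit* starts from its inputs and the number $0$. Each gate adds or subtracts two earlier values, or multiplies one by a real constant. Let $\operatorname{cost}(A)$ be the least number of gates that compute $y\mapsto Ay$. A matrix with $k$ nonzero entries costs at most $2k$, and a product costs at most the sum of the costs of its factors. The model therefore covers entrywise sparsification, row sampling, linear sketching and sparse factorization. The circuit may depend on $\mathbf X$ in any way. This describes a fixed design whose responses are processed one at a time.

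**Assumption:** $n\to\infty$, $(\log n)^9\le p\le n/(\log n)^9$, and the budget is

$$s=\rho\,\frac{np}{\log(np)}\qquad\text{with }\rho>0\text{ fixed.}\tag{1}$$

All $o(1)$ terms are uniform in $\mathbf X$ and $\Sigma$.

Theorem 9 shows that the best efficiency that can be guaranteed for all designs is $1-e^{-2\rho}+o(1)$. Thus 50% efficiency takes about $0.35\,np/\log(np)$ gates, and 99% takes about $2.30\,np/\log(np)$.

Earlier statistical work analyzes particular families of estimators. See Chandrasekaran and Jordan (PNAS, 2013) and Shender and Lafferty (ICML, 2013) for computation–risk trade-offs, and Dobriban and Liu (arXiv:1810.06089) for sketching. Li, Yu, Li and Meng (arXiv:2206.10240) obtain an unbiased estimator from the largest entries of each column. Hill and Slawski (arXiv:2603.28989) study one-bit data.

The order $np/\log(np)$ is classical for exact multiplication by a $0/1$ matrix (Lupanov; Nechiporuk; Pippenger, SIAM J. Comput., 1980). The closest work on approximate multiplication is the linear computation coding of Müller, Gäde and Bereyhi (Algorithms, 2022), which builds sparse factorizations greedily and analyzes them for very wide random matrices. To our knowledge, the sharp curve, its attainment for every design, and the matching lower bound with real constants are new.

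## 2 Decomposition

For a matrix $A$ with $n$ columns, let $P_A$ be the orthogonal projector onto its row space. Put $U=\mathbf X(\mathbf X^T\mathbf X)^{-1/2}$ and

$$F(A)=U^TP_AU,\qquad 0\preceq F(A)\preceq I.\tag{2}$$

Under Gaussian noise, $F(A)$ is the Fisher information in $AY$ relative to that in $Y$.

An estimator $\widehat\beta=AY$ has risk

$$\mathbb E\|\mathbf X(\widehat\beta-\beta^*)\|^2=\|\mathbf X(A\mathbf X-I)\beta^*\|^2+\sigma^2\|\mathbf XA\|_F^2.\tag{3}$$

The bias term is unbounded in $\beta^*$ unless $A\mathbf X=I$. If $A\mathbf X=I$, substituting $P_A=A^T(AA^T)^{-1}A$ in (2) gives

$$Cov(\widehat\beta)=\sigma^2(\mathbf X^T\mathbf X)^{-1/2}F(A)^{-1}(\mathbf X^T\mathbf X)^{-1/2},\tag{4}$$

and the risk (3) equals $\sigma^2\operatorname{tr}F(A)^{-1}$.

Conversely, let $A$ have $d$ rows and $F(A)\succ0$. Define

$$\widetilde{\mathbf X}=P_A\mathbf X,\qquad\widetilde\beta=(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^TY.\tag{5}$$

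Since $\widetilde{\mathbf X}^T\mathbf X=\widetilde{\mathbf X}^T\widetilde{\mathbf X}$, this estimator is unbiased. Its information matrix is again $F(A)$. It is a linear function of $AY$, so it costs at most $\operatorname{cost}(A)+2dp$.

The problem is therefore to find which matrices $F(A)$ fit the budget. The answer will be

$$\mathcal F(\rho)=\{F:\ 0\preceq F\prec I,\ -\log\det(I-F)\le2\rho p\}.\tag{6}$$

This set is invariant under orthogonal conjugation. The function $-\log\det(I-F)$ is convex and vanishes at $0$. Hence, for $F,F'\in\mathcal F(\rho)$ and $c,c'\ge0$ with $c+c'\le1$,

$$cF+c'F'\in\mathcal F((c+c')\rho).\tag{7}$$

We first approximate arbitrary matrices in Frobenius norm, then convert this into a variance bound in every direction, and finally prove the converse.

## 3 Sparse Approximation

In this section $M$ is $a\times b$, $N=ab\to\infty$ and $\ell=\log N$. We expand $M$ in about $N^2/\ell^6$ rank-one sign matrices and keep about $N/\ell$ of them. Each retained term costs one addition, while its position carries about $\ell$ nats.

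For the two lemmas, let $a$ and $b$ be powers of two with $\min(a,b)\ge\ell^4$. Fix $\eta\in(0,1/2]$ and set

$$\kappa=\ell^{-1/8},\quad t^2=2(1-3\kappa)\ell,\quad J=\lfloor b/\ell^3\rfloor,\quad K=\lfloor a/\ell^3\rfloor,\quad\alpha=\frac{\eta}{\ell JK}.\tag{8}$$

Then $J,K\to\infty$, and $(1-\kappa)\ell\le\log(1/\alpha)\le\ell$ for large $N$.

The first lemma gives the selection rule. It is rejection sampling from a tilted measure, a standard device in channel simulation (see e.g. Harsha, Jain, McAllester and Radhakrishnan, 2010).

**Lemma 1.** *Suppose $\|M\|_F=1$ and $\|M\|^2\le2\ell^{-5/2}$. Let $u\in\{\pm1\}^a$ and $z\in\{\pm1\}^b$ be independent and uniform. There is a function $\psi(u,z)\in[0,1/\alpha]$ with $\mathbb E_z\psi\le1$ such that $g(u)=\mathbb E_z[\psi z]/t$ and $h(z)=\mathbb E_u[\psi u]/t$ satisfy*

$$\mathbb E\|g(u)-M^Tu\|^2=o(1),\qquad\mathbb E\|h(z)\|^2=O(1).\tag{9}$$

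*Proof.* Put $w=M^Tu$ and $v=tw$. Call $u$ *good* if $\|w\|^2\le1+\kappa$ and $\|v\|_\infty\le\kappa$. We have $\mathbb E\|w\|^2=1$ and $Var\|w\|^2\le2\|MM^T\|_F^2\le4\ell^{-5/2}$. Every column of $M$ has norm at most $\|M\|$, so Hoeffding's inequality gives $\mathbb P(\|v\|_\infty>\kappa)\le2b\exp(-\ell^{5/4}/8)$. Thus $u$ is good with probability $1-o(1)$. By Cauchy–Schwarz,

$$\mathbb E\big[\|w\|^2\,1\{u\text{ not good}\}\big]=o(1).\tag{10}$$

Define

$$\mathcal L(u,z)=\prod_{i=1}^b(1+v_iz_i),\qquad\psi=1\{u\text{ good}\}\min(\mathcal L,1/\alpha).\tag{11}$$

Fix a good $u$. Then $\mathcal L$ is the density of the product measure $Q$ on signs with mean $v$, so $\mathbb E_z\psi\le1$. Under $Q$, the variable $\log(1+v_iz_i)$ has mean

$$\sum_{k\ge1}\frac{v_i^{2k}}{2k(2k-1)}\le\frac{v_i^2}2+v_i^4$$

and variance $(1-v_i^2)\operatorname{artanh}^2v_i\le2v_i^2$. Therefore

$$\mathbb E_Q\log\mathcal L\le\tfrac12t^2(1+\kappa)(1+2\kappa^2)\le(1-2\kappa)\ell,\qquad Var_Q(\log\mathcal L)\le4\ell.\tag{12}$$

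Chebyshev's inequality gives $Q(\mathcal L>1/\alpha)\le4\ell^{-3/4}$.

Write $\psi=\mathcal L(1-\chi)$, where $\chi\in[0,1]$ vanishes unless $\mathcal L>1/\alpha$. Then

$$t\,g(u)=v-v\,\mathbb E_Q\chi-\mathbb E_Q[(z-v)\chi].$$

The last vector has norm at most $1$, because $Cov_Q(z)\preceq I$. So $\|g(u)-w\|\le4\ell^{-3/4}\|w\|+1/t$. Together with (10), this proves the first bound in (9).

For the second, fix $z$ and let $\mu=\mathbb E_u\psi$. If $\mu>0$, the probability density $\psi/\mu$ is at most $1/(\alpha\mu)$. For every unit vector $x$ and every $c>0$, Jensen's inequality gives

$$\exp\big(c\,\mathbb E_u[\psi\langle x,u\rangle]/\mu\big)\le e^{c^2/2}/(\alpha\mu).$$

Optimizing over $c$ and $x$ yields the usual level-one inequality

$$t^2\|h(z)\|^2\le2\mu^2\log\frac1{\alpha\mu}\le2\ell\mu^2+1.\tag{13}$$

Let $u'$ be an independent copy of $u$. When both are good,

$$\mathbb E_z[\mathcal L(u,z)\mathcal L(u',z)]=\prod_i(1+v_iv_i')\le\exp(t^2\langle Mw,u'\rangle).$$

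Averaging the last expression over all $u'$ gives

$$\mathbb E_z\mu^2\le\exp\big(t^4\|M\|^2(1+\kappa)/2\big)=1+o(1).$$

Now take expectations in (13). □

**Lemma 2.** *For every $a\times b$ matrix $M$ there is a random circuit, with at most $(\eta+o(1))N/\ell$ gates in expectation, whose matrix $\widehat M$ satisfies*

$$\mathbb E\|M-\widehat M\|_F^2\le\Big(\frac1{1+2\eta}+o(1)\Big)\|M\|_F^2.\tag{14}$$

*Proof.* Compute the top $r=\lceil\ell^{5/2}\rceil$ singular components of $M$ exactly. This takes at most $2r(a+b)=o(N/\ell)$ gates. If the remainder has at most half the squared Frobenius norm of $M$, we are done. Otherwise the remainder, after rescaling, satisfies the hypotheses of Lemma 1. So we may assume that $M$ does.

Let $H_a,H_b$ be Walsh–Hadamard matrices with entries $\pm1$. For $j\le J$ and $k\le K$, put $L_j=H_aD_j$ and $R_k=H_bD'_k$, where the $D_j,D_k'$ are independent uniform diagonal sign matrices. Within each $L_j$ or $R_k$ the rows are orthogonal, and each row is a uniform sign vector.

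Given these matrices, draw $C_{jk}\in\{0,1\}^{a\times b}$ with all entries independent. The entry indexed by a row $u$ of $L_j$ and a row $z$ of $R_k$ equals $1$ with probability $\alpha\psi(u,z)$. Define

$$Z_{jk}=\frac{L_j^TC_{jk}R_k}{t\alpha N},\qquad\bar Z=\frac1{JK}\sum_{j,k}Z_{jk}.\tag{15}$$

We have $\mathbb E\bar Z=\mathbb E[u\,g(u)^T]$ and $M=\mathbb E[u(M^Tu)^T]$. The coordinates of $u$ are orthonormal random variables, so Bessel's inequality and (9) give $\|\mathbb E\bar Z-M\|_F=o(1)$.

The conditional mean $\mathbb E[Z_{jk}|L_j]$ is the average of $u\,g(u)^T$ over the rows of $L_j$. Likewise $\mathbb E[Z_{jk}|R_k]$ is the average of $h(z)z^T$ over the rows of $R_k$. Orthogonality of the rows gives

$$\mathbb E\big\|\mathbb E[Z_{jk}|L_j]\big\|_F^2=\mathbb E\|g\|^2=O(1),\qquad\mathbb E\big\|\mathbb E[Z_{jk}|R_k]\big\|_F^2=\mathbb E\|h\|^2=O(1),\tag{16}$$

$$\mathbb E\|Z_{jk}\|_F^2=\frac{N\,\mathbb E\|C_{jk}\|_F^2}{(t\alpha N)^2}\le\frac1{t^2\alpha}.\tag{17}$$

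Two terms of $\bar Z$ with no common index are independent. Two terms with one common index are conditionally independent given the shared $L_j$ or $R_k$. Hence

$$\mathbb E\|\bar Z-\mathbb E\bar Z\|_F^2\le\frac1{t^2\alpha JK}+O\Big(\frac1J+\frac1K\Big)=\frac1{2\eta}+o(1).\tag{18}$$

Take $\widehat M=c\bar Z$ with $c=2\eta/(1+2\eta)$. Its expected squared error is at most $(1-c)^2+c^2/(2\eta)+o(1)$, which is (14).

To apply $\widehat M$ to $y$, first compute every $R_ky$ by the fast Walsh–Hadamard transform, using $O(Kb\ell)$ gates. Next form $\sum_kC_{jk}R_ky$ for each $j$. This needs at most one addition per nonzero entry of the $C_{jk}$, hence at most $\alpha NJK=\eta N/\ell$ additions in expectation. Finally apply the $L_j^T$, add and rescale, using $O(Ja\ell)$ gates. The first and last steps cost $O(N/\ell^2)$. □

**N.B.** As in Section 7 of [S], unbiasedness is the wrong normalization. The nearly unbiased $\bar Z$ has error bound $1/(2\eta)$, which is useless for small $\eta$. The shrunken version reduces the error and can be iterated.

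### 3.1 Combining the steps

We now apply Lemma 2 repeatedly to the residual. The same successive refinement is used for lossy compression by Venkataramanan, Sarkar and Tatikonda (2014) and by No and Weissman (2016).

**Theorem 3.** *Fix $\rho>0$ and $\gamma\in(0,1)$. If $N=ab$ is large and $\min(a,b)\ge\ell^6$, then for every $a\times b$ matrix $M$ there is $\widehat M$ with*

$$\operatorname{cost}(\widehat M)\le\rho N/\ell,\qquad\|M-\widehat M\|_F^2\le(e^{-2\rho}+\gamma)\|M\|_F^2.\tag{19}$$

*Proof.* Choose an integer $\nu$ so large that $\eta=\rho/(\nu+1)\le1/2$ and $(1+2\eta)^{-\nu}\le e^{-2\rho}+\gamma/3$.

Let $a_0,b_0$ be the largest powers of two not exceeding $a/\ell$ and $b/\ell$. Pad $M$ with zeros and cut it into $a_0\times b_0$ tiles. The padded matrix has $(1+o(1))N$ entries. Also $\log(a_0b_0)=(1-o(1))\ell$ and $\min(a_0,b_0)\ge\ell^4$.

On each tile, independently, apply Lemma 2 to $\nu$ successive residuals and add the results. If a tile's circuit has more than $2a_0b_0$ gates, replace it by exact multiplication. This lowers both its cost and its error. Adding the outputs of different tiles takes $O(a\ell)=o(N/\ell)$ gates.

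The total gate count has mean at most $(\rho-\eta+o(1))N/\ell$. Its variance is at most $2a_0b_0$ times its mean, which is $O(N^2/\ell^3)$. So the budget holds with probability $1-o(1)$.

The expected squared error is at most $(e^{-2\rho}+\gamma/2)\|M\|_F^2$. By Markov's inequality, the error bound in (19) holds with probability at least $\gamma/4$. Some realization satisfies both bounds. □

## 4 Variance

Return to $N=np$. A Frobenius bound controls an average over directions, while (4) involves an inverse and is sensitive to the worst direction. We therefore split the data into $T=\lceil\ell^2\rceil$ blocks and let each block favor the directions that earlier blocks served badly.

**Lemma 4.** *Fix $\gamma\in(0,1)$. Let $W$ be $m\times p$ with orthonormal columns, where $n/(2T)\le m\le n$. Let $F\in\mathcal F(\rho)$ and $\Lambda\succ0$. For large $n$ there is a $p\times m$ matrix $V$ with $\operatorname{cost}(V)\le(\rho+o(1))mp/\ell$ and*

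$$\operatorname{tr}\big[\Lambda(F-W^TP_VW)\big]\le4\gamma\operatorname{tr}\Lambda.\tag{20}$$

*Proof.* Write $\Lambda=\sum_j\lambda_jq_jq_j^T$ with the $q_j$ orthonormal, and put $d_j=q_j^T(I-F)q_j\in(0,1]$. Hadamard's determinant inequality gives $\prod_jd_j\ge\det(I-F)\ge e^{-2\rho p}$.

Let $\rho_j$ be the largest multiple of $\gamma$ not exceeding $\min(-\frac12\log d_j,1/\gamma)$. Then

$$\sum_j\rho_j\le\rho p,\qquad e^{-2\rho_j}\le d_j+3\gamma.\tag{21}$$

Group the row vectors $\sqrt{\lambda_j}(Wq_j)^T$ by the value of $\rho_j$. The number of groups is bounded in terms of $\gamma$. Replace the group with $\rho_j=0$ by zero. Compute exactly any other group with fewer than $p/\ell^2$ rows, at a total cost of $O(mp/\ell^2)$. Approximate each remaining group by Theorem 3 at its own rate. For such a group both dimensions exceed $\ell^6$, and the logarithm of the number of entries is $(1-o(1))\ell$.

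Let $V$ collect the resulting rows $V_j^T$. The cost bound follows from (21). Since $P_VV_j=V_j$,

$$\operatorname{tr}\big[\Lambda(I-W^TP_VW)\big]\le\sum_j\|\sqrt{\lambda_j}Wq_j-V_j\|^2\le\sum_j\lambda_j(d_j+4\gamma).$$

The right side is $\operatorname{tr}[\Lambda(I-F)]+4\gamma\operatorname{tr}\Lambda$. □

The next lemma is the randomized flattening of Ailon and Chazelle (2009).

**Lemma 5.** *For large $n$ there is an orthogonal matrix $\Theta$ of cost $O(n\ell)$ such that $\Theta U$ splits into consecutive row blocks $U_1,\dots,U_T$, each with at least $n/(2T)$ rows and with $\|T\,U_i^TU_i-I\|\le1/\ell$.*

*Proof.* The normalized discrete Hartley matrix $H$ is orthogonal, with entries at most $\sqrt{2/n}$ in absolute value. It costs $O(n\log n)$ for every $n$, by Bluestein's fast Fourier transform. Let $D$ be a random diagonal sign matrix. By Hoeffding's inequality, all squared entries of $HDU$ are at most $8\ell/n$ with probability at least $1-2/N$. Fix such a $D$. Every row then has squared norm at most $8p\ell/n$.

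Assign the rows to blocks independently and uniformly. The matrix Chernoff inequality (Tropp, *An Introduction to Matrix Concentration Inequalities*, Theorem 5.1.1) gives

$$\mathbb P\big(\|T\,U_i^TU_i-I\|>1/\ell\big)\le2p\exp\Big(-\frac{n}{24p\ell^3T}\Big)=o(1/T).$$

The scalar Chernoff inequality controls the block sizes. Let $\Theta$ be $HD$ followed by the permutation that sorts the rows into blocks. □

**Proposition 6.** *Fix $\gamma\in(0,1)$. For large $n$, every design and every $F\in\mathcal F(\rho)$, there is a $Tp\times n$ matrix $A$ with $\operatorname{cost}(A)\le(\rho+o(1))N/\ell$ and $F(A)\succeq F-6\gamma I$.*

*Proof.* We use matrix multiplicative weights (see e.g. Arora and Kale, 2007). Put $\Gamma_i=U_i^TU_i$ and $W_i=U_i\Gamma_i^{-1/2}$. For $i=1,\dots,T$ in turn, choose $V_i$ by Lemma 4 applied to $W_i$ and $\Lambda_i$, where

$$\Lambda_i=\exp\Big(\gamma\sum_{k<i}(F-E_k)\Big),\qquad E_k=W_k^TP_{V_k}W_k.\tag{22}$$

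We have $\|F-E_i\|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. The Golden–Thompson inequality and (20) give

$$\operatorname{tr}\Lambda_{i+1}\le\operatorname{tr}\big[\Lambda_ie^{\gamma(F-E_i)}\big]\le(1+5\gamma^2)\operatorname{tr}\Lambda_i.$$

So $\operatorname{tr}\Lambda_{T+1}\le pe^{5\gamma^2T}$, and

$$\frac1T\sum_iE_i\succeq F-\Big(5\gamma+\frac{\log p}{\gamma T}\Big)I.\tag{23}$$

Take $A=\operatorname{diag}(V_1,\dots,V_T)\,\Theta$. Its cost is as stated, since $n\ell=o(N/\ell)$. Moreover $F(A)=\sum_i\Gamma_i^{1/2}E_i\Gamma_i^{1/2}$. By Lemma 5, this is within $O(1/\ell)$ of the left side of (23) in operator norm. □

## 5 Lower Bound

There are infinitely many circuits, because their constants are real. Even so, at the precision that matters each gate carries at most $(1+o(1))\ell$ nats.

We use Warren's theorem in the form given by Goldberg and Jerrum (Machine Learning, 1995, Corollary 2.1). If $k\ge r$, then $k$ polynomials of degree at most $d\ge1$ in $r$ real variables take at most $(8edk/r)^r$ sign patterns in $\{-,0,+\}^k$.

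**Lemma 7.** *Let $N=ab\to\infty$, $\ell=\log N$, $\min(a,b)\ge\ell^6$ and $h=\lceil\ell\rceil$. Consider the $a\times b$ matrices of cost at most $s'=(\rho+o(1))N/\ell$ and Frobenius norm at most $3\sqrt N$. Rounding their entries down to multiples of $1/h$ produces at most $e^{(\rho+o(1))N}$ distinct matrices.*

*Proof.* Delete the gates that feed no output. Suppose $s_1$ additions or subtractions and $s_2$ multiplications remain.

Traverse the circuit depth first from each output in turn. On first reaching a gate, write its type and then visit its arguments. On reaching an input, the number $0$, or a gate already seen, write a pointer to it. The resulting word determines the wiring. It has $a+2s_1+s_2$ symbols, of which $a+s_1$ are pointers. Each pointer has at most $b+s'+1\le N$ values. So there are at most $4^{a+2s'}N^{a+s_1}$ wirings.

Fix a wiring. If $s_2=0$, it determines the matrix. Otherwise each matrix entry is a polynomial of degree at most $s_2$ in the $s_2$ constants, since a path meets each gate at most once. Compare every entry with every multiple of $1/h$ in $[-h,h]$. By Warren's theorem, these comparisons have at most $(8eN(2h^2+1))^{s_2}$ outcomes.

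The outcome determines the rounded matrix, except at entries of absolute value at least $h$. There are at most $9N/h^2$ such entries. Their positions are known, and each has at most $N$ possible rounded values.

Summing over $s_1$ and $s_2$, the logarithm of the total count is at most

$$s'\ell+O(s'\log\ell+a\ell+N/\ell)=(\rho+o(1))N.\qquad\square$$

**N.B.** This shows that Theorem 3 is sharp. Let $M$ have iid standard Gaussian entries. The squared sine of its angle with a fixed nonzero matrix is at most $x$ with probability at most $x^{(N-2)/2}$. With high probability, any $\widehat M$ closer to $M$ than $0$ is has norm at most $3\sqrt N$. A union bound over the rounded matrices then gives $\|M-\widehat M\|_F^2\ge(e^{-2\rho}-o(1))\|M\|_F^2$ for all $\widehat M$ within the budget, with probability tending to one.

**Proposition 8.** *Fix $\delta\in(0,1)$ and let the design be Gaussian. With probability tending to one, every matrix $A$ with $n$ columns, at most $n/\ell^2$ rows and $\operatorname{cost}(A)\le s$ satisfies $(1-\delta)F(A)\in\mathcal F(\rho)$.*

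*Proof.* Write $\mathbf X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Changing $\Sigma$ conjugates $F(A)$ by an orthogonal matrix, so we may take $\Sigma=I$. With probability tending to one, $\|G\|_F\le2\sqrt N$ and $G^TG\succeq(n/2)I$.

Let $\mathcal N$ be the set of rounded $p\times n$ matrices in Lemma 7, with $s'=s+2N/\ell^2$. For each $B\in\mathcal N$, fix a projector $\Pi_B$ of rank $p$ whose range contains the rows of $B$. Put

$$\Omega_B=\det\big(U^T(I-\Pi_B)U\big)=\frac{\det(G^T(I-\Pi_B)G)}{\det(G^TG)}.$$

This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}((n-p-i+1)/2,\,p/2)$ variables, $i=1,\dots,p$ (see e.g. Anderson, *An Introduction to Multivariate Statistical Analysis*, Section 8.4). With $\tau=(n-2p)/2$,

$$\mathbb E\,\Omega_B^{-\tau}=\prod_{i=1}^p\frac{\mathrm B((p-i+1)/2,\,p/2)}{\mathrm B((n-p-i+1)/2,\,p/2)}\le(4n^{p/2})^p=e^{o(N)}.\tag{24}$$

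Here we used $\mathrm B(x,y)\le\pi$ for $x,y\ge1/2$, and $1/\mathrm B(x,y)\le(x+y)^y/\Gamma(y)$. Markov's inequality and Lemma 7 show that, with probability tending to one,

$$-\log\Omega_B\le(2\rho+o(1))p\qquad\text{for all }B\in\mathcal N.\tag{25}$$

Now take any $A$ as in the statement. The rows of $G^TP_A$ are combinations of the rows of $A$, so $\operatorname{cost}(G^TP_A)\le s'$. Its Frobenius norm is at most $2\sqrt N$. Let $B\in\mathcal N$ be its rounding. Then

$$U-B^T(G^TG)^{-1/2}=(I-P_A)U+E,\qquad\|E\|_F^2\le2p/\ell^2.$$

Multiplying the left side by $I-\Pi_B$ gives $(I-\Pi_B)U$. Consequently

$$U^T(I-\Pi_B)U\preceq I-F(A)+\Delta,\tag{26}$$

where $\Delta$ is symmetric with nuclear norm at most $2\sqrt p\,\|E\|_F+\|E\|_F^2=O(p/\ell)$.

Put $D=I-(1-\delta/2)F(A)$. Then $D\succeq I-F(A)$ and $D\succeq(\delta/2)I$. Since $\log\det$ is increasing and concave,

$$\log\Omega_B\le\log\det(D+\Delta)\le\log\det D+\operatorname{tr}(D^{-1}\Delta)=\log\det D+o(p).$$

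By (25), $(1-\delta/2)F(A)\in\mathcal F(\rho+o(1))$. Multiplying by $(1-\delta)/(1-\delta/2)$ and using (7) completes the proof. □

## 6 Linear Regression Result

The upper and lower bounds now meet.

**Theorem 9.** *Let $(\log n)^9\le p\le n/(\log n)^9$. Fix $\rho>0$ and $\delta\in(0,1)$, and put $s=\rho np/\log(np)$.*

*(i) For large $n$, every design of rank $p$ and every $F\in\mathcal F(\rho)$, there is a $p\times n$ matrix $A$ with*

$$\operatorname{cost}(A)\le s,\qquad A\mathbf X=I,\qquad F(A)\succeq(1-\delta)F.$$

*In particular, some unbiased estimator of cost at most $s$ has*

$$Cov(\widehat\beta)\preceq\frac{1+o(1)}{1-e^{-2\rho}}\,\sigma^2(\mathbf X^T\mathbf X)^{-1}.\tag{27}$$

*(ii) For a Gaussian design, with probability tending to one, every $p\times n$ matrix $A$ of cost at most $s$ has $(1-\delta)F(A)\in\mathcal F(\rho)$. Moreover,*

$$\inf_{\operatorname{cost}(A)\le s}\ \sup_{\beta^*\in\mathbb R^p}\ \mathbb E_\epsilon\|\mathbf X(AY-\beta^*)\|^2=(1+o_P(1))\,\frac{\sigma^2p}{1-e^{-2\rho}}.\tag{28}$$

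*Proof.* Let $f_0=1-e^{-2\rho}$, so that $f_0I\in\mathcal F(\rho)$. By (7),

$$F'=(1-\delta)F+(\delta/2)f_0I\in\mathcal F((1-\delta/2)\rho).$$

Apply Proposition 6 to $F'$, at rate $(1-\delta/2)\rho$ and with $6\gamma<\delta f_0/2$. The resulting information matrix is positive definite and dominates $(1-\delta)F$. The correction (5) makes the estimator unbiased at an extra cost of at most $2Tp^2=o(s)$. This proves the first claim. Taking $F=f_0I$ in (4) gives (27), since $\delta$ is arbitrary.

The first claim of (ii) is contained in Proposition 8. The upper bound in (28) follows from (27). For the lower bound, (3) lets us assume $A\mathbf X=I$. By Jensen's inequality, every $F\in\mathcal F(\rho)$ has mean eigenvalue at most $f_0$, and hence $\operatorname{tr}F^{-1}\ge p/f_0$. Applied to $(1-\delta)F(A)$, this gives $\operatorname{tr}F(A)^{-1}\ge(1-\delta)p/f_0$. □

**N.B.** Our construction takes more work than one least squares fit, so the saving is per response. The $o(1)$ terms decay slowly, and we make no claim about practical speed. The lower bound does not cover circuits that process many responses jointly.

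## 7 Ridge Regression

Knowing the whole set $\mathcal F(\rho)$ lets us optimize other criteria. Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\widehat\Sigma=\frac1n\mathbf X^T\mathbf X$.

For $\lambda>0$, give $\beta^*$ a prior with mean $0$ and covariance $\frac{\sigma^2}{n\lambda}I$, independent of $\epsilon$. Let $\mathcal R_\lambda(s)$ be the infimum of $\mathbb E\|AY-\beta^*\|^2$ over $\operatorname{cost}(A)\le s$. For $\lambda=0$, take the supremum over $\beta^*$ in place of the prior average.

**Theorem 10.** *Under the Assumption, uniformly in $\lambda\ge0$, every design of rank $p$ satisfies*

$$\mathcal R_\lambda(s)\le(1+o(1))\frac{\sigma^2}n\min\Big\{\sum_{j=1}^p\frac1{\mu_j(1-e^{-2\rho_j})+\lambda}:\ \rho_j\ge0,\ \sum_j\rho_j\le\rho p\Big\}.\tag{29}$$

*For a Gaussian design, equality holds with $1+o_P(1)$ in place of $1+o(1)$.*

*Proof.* The best linear function of $AY$ is the ridge estimator with design $P_A\mathbf X$. Its risk is $\frac{\sigma^2}n\Phi(F(A))$, where

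$$\Phi(F)=\operatorname{tr}\big(\widehat\Sigma^{1/2}F\widehat\Sigma^{1/2}+\lambda I\big)^{-1}.$$

The function $\Phi$ is convex and decreasing, and $\Phi(cF)\le\Phi(F)/c$ for $0<c\le1$.

Apply Theorem 9(i) at rate $(1-\delta)\rho$, which leaves room for the $2p^2$ gates of the ridge step. With (7), this gives risk at most $(1-\delta)^{-2}\frac{\sigma^2}n\min_{\mathcal F(\rho)}\Phi$. For Gaussian designs, Theorem 9(ii) gives the lower bound $(1-\delta)\frac{\sigma^2}n\min_{\mathcal F(\rho)}\Phi$.

Both $\Phi$ and $\mathcal F(\rho)$ are invariant under sign changes in an eigenbasis of $\widehat\Sigma$. Averaging over these sign changes shows that a diagonal $F$ attains the minimum. Write its entries as $1-e^{-2\rho_j}$. □

## 8 Other Estimators

### 8.1 A single sparse matrix

The factorization in Section 3 cannot be replaced by one sparse $n\times p$ matrix, however its entries are chosen. For $\theta\in(0,1)$ and a standard normal $g$, define

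$$e(\theta)=\mathbb E[g^21\{|g|>\tau\}],\qquad\text{where }\mathbb P(|g|>\tau)=\theta.$$

Note that $e(\theta)\sim2\theta\log(1/\theta)$ as $\theta\to0$.

**Theorem 11.** *Fix $\theta\in(0,1)$, and let $S$ range over $n\times p$ matrices with at most $\theta np$ nonzero entries.*

*(i) For a Gaussian design with $p/n\to0$, we have $\sup_S\lambda_{\min}(F(S^T))=e(\theta)+o_P(1)$.*

*(ii) Let $n\ge p$ be a power of two and let $\delta>0$. There is a design on which every unbiased estimator of the form $(S^TS)^{-1}S^TY$ has risk (3) at least $\sigma^2p/(\theta+\delta)$.*

*Proof.* (i) As before, take $\mathbf X=G$. If $S$ has rank below $p$, the eigenvalue is $0$. Otherwise $\lambda_{\min}(F(S^T))$ is the minimum of $\|U^Tv\|^2$ over unit vectors $v$ in the column space of $S$. The sparsest column supplies such a $v$ with at most $\theta n$ nonzero entries.

Let $g_1,\dots,g_n$ be iid standard normal. The sum of the largest $\lfloor\theta n\rfloor$ of the $g_i^2$ is at most $\theta n\tau^2+\sum_i(g_i^2-\tau^2)_+$, whose mean is $ne(\theta)$. The Chevet–Gordon inequality therefore gives

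$$\mathbb E\sup_v\|G^Tv\|\le\sqrt{ne(\theta)}+\sqrt p,$$

where $v$ ranges over $\theta n$-sparse unit vectors. Gaussian concentration and $\|G^TG/n-I\|=o_P(1)$ give the upper bound.

For the lower bound, fix $\theta'<\theta$ and let $S$ keep the entries of $G$ whose absolute value exceeds the threshold for $\theta'$. It meets the sparsity constraint with probability tending to one. The rows of $[S,G]$ are iid and sub-Gaussian, so $S^TS/n$ and $S^TG/n$ both tend to $e(\theta')I$ in operator norm (see e.g. Vershynin, arXiv:1011.3027, Remark 5.40). Hence so does $F(S^T)$. Let $\theta'\uparrow\theta$.

(ii) Let $U_0$ consist of $p$ columns of $H_n/\sqrt n$. Let $B$ be $p\times p$ with entries $B_{jk}=(\xi j)^k$, and take $\mathbf X=U_0B^{-1}$. As $\xi\downarrow0$, the span of any $k$ rows of $B$ tends to the span of the first $k$ coordinate vectors. This holds because the minor in the first $k$ columns is nonzero and is the unique minor of lowest order in $\xi$.

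Let $P$ project onto the column space of $S$. Unbiasedness means $P\mathbf X=S$, that is, $PU_0=SB$. Suppose row $i$ of $S$ has $k_i$ nonzero entries. Then row $i$ of $PU_0$ lies in the span of $k_i$ rows of $B$. For small $\xi$, row $i$ of $U_0$ has squared projection at most $(k_i+\delta p)/n$ on that span. By Cauchy–Schwarz,

$$\|PU_0\|_F^2=\langle PU_0,U_0\rangle\le\|PU_0\|_F\sqrt{(\theta+\delta)p}.$$

So $\operatorname{tr}F(S^T)\le(\theta+\delta)p$, and Jensen's inequality finishes the proof. □

Part (ii) shows that no mask or normalization gives the estimator of [S] a worst-case efficiency above $\theta$. Part (i) allows any processing of $S^TY$. Since $s=o(np)$, it shows that a single $n\times p$ matrix with $s$ nonzero entries has vanishing efficiency in some direction. At the same budget, (27) has efficiency $1-e^{-2\rho}-o(1)$ in every direction.

### 8.2 Nonlinear estimators

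The same curve bounds nonlinear and biased estimators that have short descriptions. The proof bounds the Fisher information of a message, as in Barnes, Han and Özgür (arXiv:1902.02890). Related rate–variance formulas for estimating a correlation go back to Zhang and Berger (1988).

**Theorem 12.** *Under the Assumption, let the design and the noise be Gaussian and independent. Let $\omega(\mathbf X)$ take at most $e^{(\rho+o(1))np}$ values, and let $\widehat\beta$ be any measurable function of $(\omega,Y)$. Then, with the expectation taken over both $\mathbf X$ and $\epsilon$,*

$$\sup_{\|\Sigma^{1/2}\beta^*\|\le\sigma}\mathbb E\|\Sigma^{1/2}(\widehat\beta-\beta^*)\|^2\ge(1-o(1))\frac{\sigma^2p}{n(1-e^{-2\rho})}.\tag{30}$$

*Proof.* Rescale so that $\Sigma=I$ and $\sigma=1$. The score of $(\omega,Y)$ at $\beta^*$ is $\mathbb E[\mathbf X^T\epsilon\mid\omega,Y]$. Let $q$ be a unit vector whose span contains $\beta^*$. The triple $(\omega,\mathbf Xq,\epsilon)$ determines $(\omega,Y)$, and $\epsilon$ is independent of $\mathbf X$. By Jensen's inequality, the trace of the Fisher information is at most

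$$\mathbb E\big\|\mathbb E[\mathbf X\mid\omega,\mathbf Xq]\big\|_F^2.\tag{31}$$

The part of $\mathbf X$ orthogonal to $q$ consists of $n(p-1)$ standard normals independent of $\mathbf Xq$. Its mutual information with $(\omega,\mathbf Xq)$ is at most $(\rho+o(1))np$. Shannon's distortion–rate bound says that $R$ nats about $k$ independent standard normals leave mean squared error at least $ke^{-2R/k}$. So (31) is at most $np(1-e^{-2\rho}+o(1))$.

Put the product cosine-squared prior on $[-p^{-1/2},p^{-1/2}]^p$. Its Fisher information has trace $\pi^2p^2=o(np)$. The van Trees inequality (Gill and Levit, Bernoulli, 1995) bounds the Bayes risk below by

$$\frac{p^2}{np(1-e^{-2\rho}+o(1))+\pi^2p^2}.\qquad\square$$

Theorem 12 covers every way of storing the design with $\rho/\log2$ bits per entry. It also covers circuits of $s$ gates drawn from any prescribed library of $(np)^{o(1)}$ functions of one or two variables, such as products, divisions and comparisons. The encoding in Lemma 7 shows that there are at most $e^{(\rho+o(1))np}$ such circuits.
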